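# What Goes Around Comes Around; Recycled Gumbel Noise Amplifies Small Differences Exponentially

Claude

*Autonomous unpublished manuscript*

## Abstract

Recycling Gumbel noise across positions is meant to keep the responses to similar prompts together. It also gives the sampler a memory, in which differences between the prompts are stored. We prove that these differences can grow exponentially while the two responses are still identical. If the next-token distributions differ by $\varepsilon$, responses agree for at least order $1/\varepsilon$ tokens without recycling, but can separate after order $\log(1/\varepsilon)$ tokens with it. For bigram models we identify the constant as the reciprocal of a Lyapunov exponent. For reversible bigram models, this exponent is positive exactly when some feature of the text is positively correlated between consecutive tokens. We also prove exponential sensitivity for models with unbounded memory, and show that the worst possible amplification is a factor of two per token.

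## 1 Introduction

Sharing randomness between generations makes a language model more consistent without changing the distribution of any single response. De Mijolla, Saddiq and Moore (2025) propose two samplers of this kind. Gumbel Consistency Sampling (GCS) assigns a shared Gumbel vector to each position. Its variant with recycling (GCSwR) carries the unspent noise of the losing tokens forward, so that two responses can choose the same token at different positions. They prove that recycling samples each response exactly, and find that it improves similarity in experiments.

The two samplers differ in another way. GCS forgets any discrepancy that fails to change a token. GCSwR rescales its noise by the model's probabilities, so the discrepancy survives in the noise. In this paper we ask: **while two responses agree, does the discrepancy in their recycled noise fade, accumulate or multiply?** Our contributions are:

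1. We show that, for every autoregressive model, the discrepancy follows an exact linear recursion. Its size bounds the time of the first disagreement from both sides.
2. For bigram models with Lyapunov exponent $\lambda>0$, we show that a difference of size $\varepsilon$ surfaces after $(1+o(1))\log(1/\varepsilon)/\lambda$ tokens. If the transition matrix has distinct rows, the responses never merge again, at any offset.
3. For reversible bigram models, we show that the Lyapunov exponents have the same signs as the nontrivial eigenvalues of the transition matrix.
4. We prove exponential sensitivity for two families of long-memory models, with rates independent of the vocabulary size, and a sharp universal limit on that sensitivity.

In particular, take an unstable bigram model and two prompts that differ only by $\varepsilon$ in the distribution of the first token. Their infinite responses are identical with probability at least $1-\varepsilon$ under GCS, and with probability zero under GCSwR.

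## 2 Related works

**Shared-noise sampling.** A shared Gumbel vector makes two categorical samples disagree with probability at most the $\ell_1$ distance between their distributions (Daliri et al., 2025). This controls GCS. It does not control GCSwR, whose two runs hold different noise after the first step.

**Shared Poisson clocks.** In exponential coordinates, GCSwR is a classical construction. It appears as the random time change representation (Ethier and Kurtz, 1986), the next reaction method (Gibson and Bruck, 2000) and soft local times (Popov and Teixeira, 2015). Sharing its noise between two models gives the common reaction path coupling of Rathinam et al. (2010).

The closest earlier work concerns the long-run failure of that coupling. Anderson (2012) observes it numerically and explains it heuristically by a drift of order $\varepsilon t$ between the clocks. Anderson and Koyama (2015) postulate that the coupling cannot repair itself, and propose restarting it periodically. The instability proved here is exponentially faster than drift and needs no persistent difference between the models. We know of no earlier proof of it.

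**Lyapunov exponents.** Propagating timing errors along a fixed sequence of events is the basis of perturbation analysis (Glasserman, 1991). Chase et al. (1993) find chaos in deterministic switched flows with a similar geometry. We borrow two tools: the relation between invariant subspaces and growth (Furstenberg and Kifer, 1983), and monotone quadratic forms (Wojtkowski, 1985). Our use of the latter parallels the analysis of Gauss–Seidel iteration by Reich (1949) and of randomized coordinate descent near saddles by Chen et al. (2021).

Recent studies of chaos in language models (Jaca et al., 2026; Jones, 2026) concern the network's dynamics. Here the instability comes from the sampler, and it occurs even for a two-state Markov chain.

## 3 Problem statement

Let $X$ and $U$ be prompts with responses $Y$ and $V$, over a vocabulary of size $N\ge2$. Subscripts denote positions, superscripts denote tokens, and $\|\cdot\|$ is the $\ell_1$ norm. Let $h_t$ and $h'_t$ be the next-token distributions after $X$ and $U$, **both evaluated on the prefix $Y_{1:t-1}$**. We assume that all probabilities are positive, and write $\varepsilon_t=\|h_t-h'_t\|$. Hypotheses on these quantities are required for every prefix.

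GCSwR uses a shared table with one row of independent Gumbel variables per token. Replace each entry $g$ by $e^{-g}$, which is $\mathrm{Exp}(1)$, and let $R_0$ be the first column. The recycling rule becomes

$$
Y_t=\arg\min_i \frac{R_{t-1}^i}{h_t^i},\qquad
\Delta_t=\min_i \frac{R_{t-1}^i}{h_t^i},\qquad
R_t=R_{t-1}-\Delta_th_t+E_te_{Y_t}.
\tag{1}
$$

Here $e_k$ is a coordinate vector and $E_t$ is the next unused entry of row $Y_t$. The run for $U$ uses the same table, and we denote its variables by $R'_t$ and $\Delta'_t$.

We study the first disagreement,

$$\tau=\min\{t:Y_t\ne V_t\}.$$

Under GCS, the one-step coupling bound gives $\Pr(\tau\le T)\le\sum_{t\le T}\mathbb E\,\varepsilon_t$. All statements below concern GCSwR unless we say otherwise.

## 4 Approach

### 4.1 The stored discrepancy

Define

$$
M_tx=x-\frac{x^{Y_t}}{(h'_t)^{Y_t}}\,h'_t,\qquad
b_{s,t}=M_t\cdots M_s(h_s-h'_s),\qquad
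S_t=\sum_{s\le t}\|b_{s,t}\|.
$$

The vector $b_{s,t}$ is the contribution at time $t$ of the discrepancy introduced at time $s$. It can be computed from the response and the logits alone.

**Theorem 4.1.** *For any two prompts and any autoregressive model,*

$$R'_t-R_t=\sum_{s\le t}\Delta_sb_{s,t}\qquad\text{on the event }\tau>t.$$

*Moreover, for every $t\ge1$ and $a>0$:*

*(a) $\Pr(\tau=t\mid Y_{1:t-1})\le S_{t-1}+\varepsilon_t$.*

*(b) $\Pr(\tau>t,\ S_t\ge a)\le 4t/\sqrt a$.*

Theorem 4.1, proved in Appendix A, says that the responses separate when $S_t$ reaches order one, up to factors polynomial in $t$. It remains to understand products of the projections $M_t$.

### 4.2 How long do responses agree?

A *bigram model* is a stochastic matrix $P$ with positive entries. We write $P_j$ for its $j$th row and $\pi$ for its stationary distribution. A prompt *follows* $P$ if each next-token distribution is the row of the preceding token. We let $Y_0$ be the last token of $X$.

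Set $H_j=\{x\in\mathbb R^N:x^j=0\}$. A transition from $j$ to $k$ acts on the discrepancy by

$$
M_{jk}:H_j\to H_k,\qquad
M_{jk}x=x-\frac{x^k}{P_j^k}P_j,\qquad
M_{jk}^{-1}y=y-\frac{y^j}{P_j^j}P_j.
\tag{2}
$$

For a Markov chain $Y$ with matrix $P$, let $\Pi_t=M_{Y_{t-1}Y_t}\cdots M_{Y_0Y_1}$. The *Lyapunov exponents* $\lambda_1\ge\dots\ge\lambda_{N-1}$ of $P$ are the almost sure exponential growth rates of the singular values of $\Pi_t$. Write $\lambda=\lambda_1$.

**Theorem 4.2.** *Let $P$ be a bigram model and suppose $0<\gamma<\lambda$. There is an $\eta>0$ with the following property. Consider prompts satisfying*

$$\|h_t-P_{Y_{t-1}}\|\le\eta\quad\text{and}\quad\varepsilon_t\le\varepsilon\quad\text{for all }t,\qquad \varepsilon_1=\varepsilon\in(0,\eta].$$

*Then $\tau<\infty$ almost surely. Uniformly over such prompts,*

$$
\Pr\left(\frac{\log(1/\varepsilon)}{\lambda+\gamma}<\tau\le\frac{\log(1/\varepsilon)}{\lambda-\gamma}\right)\longrightarrow1
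\qquad\text{as }\varepsilon\to0.
$$

*In particular, if $X$ follows $P$, then $\tau/\log(1/\varepsilon)\to1/\lambda$ in probability.*

The proof is in Appendix B. The initial difference may point in any direction, and later differences cannot cancel it. Within the tolerance $\eta$, the model may depend on its entire history.

### 4.3 Which models are unstable?

Call $P$ *reversible* if $\pi^jP_j^k=\pi^kP_k^j$ for all $j,k$. Its eigenvalues $1=\mu_1>\mu_2\ge\dots\ge\mu_N$ are then real. We have $\mu_2>0$ exactly when some function $\varphi$ satisfies $\operatorname{Cov}(\varphi(Y_t),\varphi(Y_{t+1}))>0$ at stationarity.

**Theorem 4.3.** *Let $P$ be a bigram model.*

*(a) The exponents satisfy $\sum_i\lambda_i=\sum_{j,k}\pi^jP_j^k\log(P_j^j/P_j^k)$.*

*(b) If $P$ is reversible, then*

$$\operatorname{sign}\lambda_i=\operatorname{sign}\mu_{i+1}\qquad(1\le i\le N-1).$$

*(c) Suppose $P$ is reversible with $\mu_2\le0$. If one prompt follows $P$ and $\varepsilon_t\le\varepsilon$ for all $t$, then $\Pr(\tau\le T)\le C_P\,\varepsilon T^3$.*

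For reversible models, the agreement time is therefore logarithmic in $1/\varepsilon$ when $\mu_2>0$, and at least polynomial otherwise.

The reason is visible in (2). If $y=P^\top z$, the inverse map adjusts $z^j$ until the $j$th coordinate of $P^\top z$ vanishes. This is a Gauss–Seidel update, so recycling runs a linear solver backwards. For reversible $P$, the solver decreases a quadratic energy, and recycling increases it. Appendix C derives the theorem from this observation.

### 4.4 Do responses reunite?

Because recycling couples different positions, one might hope that two responses eventually settle on the same text, perhaps with an offset.

**Theorem 4.4.** *Let $P$ have distinct rows and $\lambda>0$. Suppose that $h_1\ne h'_1$ and that both prompts follow $P$ from the second token onward. Almost surely, there are no $s,t\ge1$ such that $Y_{s+n}=V_{t+n}$ for all $n\ge0$.*

The proof is in Appendix D. Under GCS, the same two responses merge permanently after a time with a geometric tail. Indeed, each step has a probability of agreement bounded away from zero, and one agreement makes all later distributions equal.

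## 5 Models with long memory

The next two results require neither reversibility nor closeness to a bigram model. Write $\langle x,\varphi\rangle=\sum_ix^i\varphi(i)$.

**Theorem 5.1.**

*(a) For any model, if $|\log h_t^i-\log (h'_t)^i|\le\varepsilon$ for all $t,i$, then*

$$\Pr(\tau\le T)\le2(e^\varepsilon-1)(1+e^\varepsilon)^T.$$

*(b) Suppose that a real or complex feature $\varphi$, with $|\varphi|\le1$, satisfies*

$$\mathbb E[\varphi(Y_{t+1})\mid Y_{1:t}]=\mu\,\varphi(Y_t)+f_t(Y_{1:t-1})\qquad(t\ge1)$$

*for a constant $\mu$ and arbitrary functions $f_t$. Let $h'_1=h_1-\varepsilon w$, where $\sum_iw^i=0$, and let $h'_t=h_t$ for $t\ge2$. Then, for every $T\ge2$,*

$$\liminf_{\varepsilon\downarrow0}\frac{\Pr(\tau\le T)}{\varepsilon}\ge\frac12\,|\langle w,\varphi\rangle|\,|1+\mu|^{T-1}.$$

The proof is in Appendix E. Part (b) applies to every eigenvalue of every bigram model. It also applies to cache models that copy the token $\ell$ positions back with probability $\alpha_\ell$ and otherwise draw from a fixed distribution; there $\mu=\alpha_1$. Since $\mu$ can be arbitrarily close to one, the limiting base $2$ in part (a) is sharp.

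Part (b) concerns a small probability of disagreement. With a large vocabulary, early disagreement can also be typical, even when no feature reinforces itself. Let $\xi$ be a positive, nonconstant random variable with finite fourth moment. In the *random-logit model*, the next-token probabilities after each nonempty prefix are proportional to $N$ fresh independent copies of $\xi$. This includes Gaussian logits at any positive temperature.

**Theorem 5.2.** *Let $N$ be even and $0<\varepsilon\le1/2$. Let $h_1$ be uniform, and let $h'_1$ take each of the values $(1\pm\varepsilon)/N$ on half of the vocabulary. Suppose that both prompts then use the same random-logit model. There is a constant $C$, depending only on the law of $\xi$, such that $T=\lceil C\log(1/\varepsilon)\rceil$ satisfies*

$$\Pr(\tau>T)\le\varepsilon+\frac{CT}{\sqrt N}.$$

*The probability is over both the model and the noise.*

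The proof is in Appendix F. By Theorem 5.1(a), the order $\log(1/\varepsilon)$ is exact.

## 6 Worked examples

### 6.1 Two topics

Split the vocabulary into two topics, each with a fixed distribution over its own tokens. Keep the current topic with probability $s$, and otherwise switch. The model is reversible, and its only possibly nonzero eigenvalue besides $1$ is $2s-1$. For $s>1/2$, Theorem 4.3 gives

$$\lambda=(1-s)\log\frac{s}{1-s},$$

whatever the vocabulary size. At $s=0.8$ this is about $0.277$.

| $\varepsilon$ | GCS: length with agreement probability at least $1/2$ | GCSwR: $\log(1/\varepsilon)/\lambda$ |
|---|---|---|
| $10^{-4}$ | $5\times10^{3}$ | 33 |
| $10^{-8}$ | $5\times10^{7}$ | 66 |
| $10^{-16}$ | $5\times10^{15}$ | 133 |

*Table 1: The two-topic model at $s=0.8$, with a difference of at most $\varepsilon$ per step. The last column is the leading term in Theorem 4.2, not a simulation.*

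### 6.2 Tied embeddings

Let $P_j^k\propto\exp(w_j\cdot w_k+\beta_k)$, with distinct embeddings $w_j$ and row normalisers $Z_j$. This model is reversible, with $\pi^j\propto e^{\beta_j}Z_j$. The matrix $(P_j^k/\pi^k)$ is a diagonal rescaling of a Gaussian kernel matrix, so it is positive definite. Hence **all $N-1$ exponents are positive**, for any such embeddings and biases. By Theorem 4.3(a), their sum is $\tfrac12\mathbb E\|w_{Y_1}-w_{Y_0}\|_2^2$ at stationarity.

### 6.3 Limiting the amplification

Following the restart idea of Anderson and Koyama (2015), one can switch to a fresh shared table every $B$ positions. Applying Theorem 5.1(a) to each block gives

$$\Pr(\tau\le T)\le2\lceil T/B\rceil(e^\varepsilon-1)(1+e^\varepsilon)^B.$$

For fixed $B$, this restores linear dependence on $T$ while retaining recycling within blocks.

## 7 Conclusion

Recycled Gumbel noise samples every response exactly, yet it can make two responses exponentially sensitive to their prompts. In reversible bigram models, this happens precisely when some feature tends to persist from one token to the next. The results apply equally when the two runs use the same prompt and their logits differ through numerical error. In the unstable case, reproducing $T$ tokens requires an accuracy exponentially small in $T$.

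Future work could measure $S_t$ on trained models, or determine the sign of $\lambda$ without reversibility.

## 8 Limitations

Our results concern exact agreement. They do not show that separated responses become independent, and they are compatible with the similarity gains reported by de Mijolla et al. (2025).

We ran no experiments and do not claim that a particular trained model satisfies the instability hypotheses. A positive exponent can be small, and the constants in Theorem 4.2 depend on $P$. The lower bound in Theorem 5.1(b) may be driven by rare responses.

## A Proof for Theorem 4.1

Let $\mathcal F_t=\sigma(Y_{1:t},\Delta_{1:t})$. By memorylessness and induction on (1), the coordinates of $R_t$ are independent $\mathrm{Exp}(1)$ variables given $\mathcal F_t$. Consequently $Y$ has the model's law, and the $\Delta_t$ are independent $\mathrm{Exp}(1)$ variables, independent of $Y$. The same holds for the other run considered separately.

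**The identity.** Define $D_t=\sum_{s\le t}\Delta_sb_{s,t}$, whether or not the responses agree. This vector is $\mathcal F_t$-measurable.

On $\{\tau>t\}$, both runs draw the same entry $E_t$. The vector $R_{t-1}-\Delta_th_t$ vanishes in coordinate $Y_t$, so $M_t$ fixes it. Using induction and $M_th'_t=0$,

$$
R'_t-R_t=M_tR'_{t-1}-M_t(R_{t-1}-\Delta_th_t)
=M_t\big(D_{t-1}+\Delta_t(h_t-h'_t)\big)=D_t.
$$

**Part (a).** Let $R$ have independent $\mathrm{Exp}(1)$ coordinates, and fix a distribution $h$ and a vector $x$. Given that $k$ minimises $R^i/h^i$, the gaps $R^i/h^i-R^k/h^k$ for $i\ne k$ are independent exponentials of rates $h^i$. Adding $x$ to $R$ therefore changes the winner with probability

$$
\sum_kh^k\left(1-\exp\Big(-\sum_ih^i\big(x^k/h^k-x^i/h^i\big)_+\Big)\right).
\tag{3}
$$

This is at most

$$G(h,x):=\tfrac12\sum_{i,k}|h^ix^k-h^kx^i|\le\|x\|.$$

On $\{\tau=t\}$, the winners of $R_{t-1}/h_t$ and $(R_{t-1}+D_{t-1})/h'_t$ differ. Compare both with the winner of $R_{t-1}/h'_t$. Given $\mathcal F_{t-1}$, the first comparison fails with probability at most $\varepsilon_t$, by the one-step coupling bound. The second fails with probability at most $\|D_{t-1}\|$. Averaging over the $\Delta_s$ proves (a).

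Summing (a) over $t$ also gives

$$
\Pr(\tau\le T)\le aT+\Pr\Big(\max_{t\le T}(S_{t-1}+\varepsilon_t)>a\Big).
\tag{4}
$$

**Part (b).** On $\{\tau>t\}$, summing (1) shows that $D_t=\sum_{s\le t}(\Delta_sh_s-\Delta'_sh'_s)$. Its norm is at most $\sum_{s\le t}(\Delta_s+\Delta'_s)$, which has mean $2t$. Hence

$$\Pr(\tau>t,\ \|D_t\|>\sqrt a)\le2t/\sqrt a.$$

Now condition on $Y$ with $S_t\ge a$, and choose $s$ with $\|b_{s,t}\|\ge a/t$. Given the other $\Delta$ variables, the values of $\Delta_s$ for which $\|D_t\|\le\sqrt a$ lie in an interval of length $2t/\sqrt a$. The density of $\Delta_s$ is at most one. Adding the two bounds proves (b). ∎

## B Proof for Theorem 4.2

We use two standard results.

- **Oseledets (1968).** Consider products $\Pi_t$ of a stationary ergodic sequence of bounded matrices with bounded inverses. Almost surely, $(\Pi_t^\top\Pi_t)^{1/2t}$ converges to a matrix with eigenvalues $e^{\lambda_i}$. Vectors orthogonal to its top eigenspace form the *slow subspace* and grow at rates below $\lambda_1$. All other vectors grow at rate $\lambda_1$.
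- **Key (1988).** Consider i.i.d. invertible block-triangular matrices such that they and their inverses have integrable log norms. Their Lyapunov exponents are those of the diagonal blocks, taken together. We apply this to the products over excursions of $Y$ from token $1$.

Let $W$ be the row space of $P$, let $r=\dim W$, and put $W_j=W\cap H_j$. The map $M_{jk}$ sends $W_j$ onto $W_k$ and leaves vectors unchanged modulo $W$. Since $P_j\notin H_j$, each quotient $H_j/W_j$ identifies with $\mathbb R^N/W$. The maps are thus block triangular with an identity block, and

$$\text{the exponents are the }r-1\text{ exponents on }(W_j)\text{, together with }N-r\text{ zeros.}\tag{5}$$

**Lemma B.1.** *If subspaces $L_j\subseteq H_j$ are not all zero and satisfy $M_{jk}L_j\subseteq L_k$ for all $j,k$, then $L_j\supseteq W_j$ for all $j$.*

*Proof.* By invertibility, the $L_j$ have a common dimension $d\ge1$, and $M_{jk}L_j=L_k$. Put $L=\sum_kL_k$. By (2), $L\subseteq L_j+\mathbb RP_j$ for every $j$.

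The $L_k$ cannot all coincide, because $\bigcap_kH_k=\{0\}$. So $\dim L\ge d+1$, and $L=L_j+\mathbb RP_j$ for every $j$. It follows that $W\subseteq L$ and $L_j=L\cap H_j\supseteq W_j$. ∎

**Lemma B.2.** *Suppose $\lambda>0$, and start the chain at $j$. For each nonzero $x\in H_j$, almost surely $t^{-1}\log(\|\Pi_tx\|/\|x\|)\to\lambda$. The expectations converge uniformly in $j$ and $x$.*

*Proof.* Let $L_k^{(m)}$ be the span of the images of $x$ under all paths of length $m$ from $j$ to $k$. These spaces increase with $m$, since $M_{kk}$ is the identity. They also satisfy $L_k^{(m+1)}=\sum_iM_{ik}L_i^{(m)}$. Counting dimensions shows that they have stabilised by $m=N^2$. For this $m$, Lemma B.1 gives $L_1^{(m)}\supseteq W_1$.

By (5) and $\lambda>0$, the slow subspace of a chain started at token $1$ almost surely does not contain $W_1$. So, for almost every continuation from token $1$, some path of length $m$ from $j$ to $1$ takes $x$ outside the slow subspace. Each such path has probability at least $p^m$, where $p=\min_{i,k}P_i^k$. Thus $x$ grows at rate $\lambda$ with probability at least $p^m$.

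This bound does not depend on $j$ or $x$. By the Markov property, it also holds conditionally on $Y_{0:t}$ for every $t$. Lévy's zero–one law shows that the probability is one.

For uniformity, let $x_t\to x$ be deterministic unit vectors in $H_j$. Almost surely, $x$ has a nonzero projection on the top eigenspace in Oseledets' theorem. The span of the corresponding leading right singular vectors of $\Pi_t$ converges to that eigenspace. The projection of $x_t$ on this span is therefore eventually bounded away from zero, so $t^{-1}\log\|\Pi_tx_t\|\to\lambda$. Bounded convergence and compactness of the unit sphere finish the proof. ∎

**Proof of the theorem.** By Lemma B.2, choose a block length $m$ such that the expected log growth of every nonzero vector over $m$ steps of $P$ is within $m\gamma/8$ of $m\lambda$.

Take $\eta\le p/4$. Then the maps $M_t:H_{Y_{t-1}}\to H_{Y_t}$ and their inverses are uniformly bounded. Over $m$ steps, their products and the path probabilities differ from those of $P$ by $O(\eta)$. For small enough $\eta$, the expected log growth over a block, given any past, is therefore within $m\gamma/4$ of $m\lambda$.

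Apply Azuma's inequality to consecutive blocks. There is a $c>0$ such that, for all large $T$ and all $s\le t\le T$,

$$
\Pr\left(b_{s,s}\ne0,\ \Big|\log\frac{\|b_{s,t}\|}{\|b_{s,s}\|}-\lambda(t-s)\Big|>\frac{\gamma T}2\right)\le2e^{-cT}.
\tag{6}
$$

We also have $\varepsilon_s/2\le\|b_{s,s}\|\le C\varepsilon_s$. For the lower bound, write $b_{s,s}=h_s-h'_s+dh'_s$. Its coordinates sum to $d$, so $|d|\le\|b_{s,s}\|$ and $\varepsilon_s\le2\|b_{s,s}\|$.

First take $T=\lfloor\log(1/\varepsilon)/(\lambda+\gamma)\rfloor$. By (6), with probability at least $1-2T^2e^{-cT}$,

$$\max_{t\le T}(S_{t-1}+\varepsilon_t)\le CT\varepsilon e^{(\lambda+\gamma/2)T}\le CTe^{-\gamma T/2}.$$

Equation (4) gives $\Pr(\tau\le T)\to0$.

Conversely, for any large $T$, equation (6) gives $S_T\ge\frac\varepsilon2e^{(\lambda-\gamma/2)T}$ with probability at least $1-2e^{-cT}$. For $T=\lfloor\log(1/\varepsilon)/(\lambda-\gamma)\rfloor$, this is at least a constant times $e^{\gamma T/2}$. Theorem 4.1(b) then gives $\Pr(\tau>T)\to0$. Fixing $\varepsilon$ and letting $T\to\infty$ in the same estimate shows that $\tau<\infty$ almost surely. ∎

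## C Proof for Theorem 4.3

**Part (a).** For $k\ne j$, the map $M_{jk}$ fixes $e_i$ for each $i\ne j,k$. It sends $e_k$ to a vector whose $j$th coordinate is $-P_j^j/P_j^k$. In the coordinate bases, therefore, $|\det M_{jk}|=P_j^j/P_j^k$. This also holds for $k=j$. The ergodic theorem gives (a).

**Part (b).** By reversibility, $K_{jk}=P_j^k/\pi^k$ is symmetric. The matrix $P$ is similar to $\operatorname{diag}(\sqrt\pi)K\operatorname{diag}(\sqrt\pi)$. Hence $P$ and $K$ have the same numbers $n_+$ and $n_-$ of positive and negative eigenvalues.

The map $z\mapsto\sum_jz^jP_j$ has kernel $\ker K$. Thus

$$Q\Big(\sum_jz^jP_j\Big)=z^\top Kz$$

defines a nondegenerate quadratic form on $W$, of signature $(n_+,n_-)$. Its bilinear form satisfies $Q(P_j,x)=x^j/\pi^j$. So $W_j$ is the $Q$-orthogonal complement of $P_j$. Since $Q(P_j)=K_{jj}>0$, the signature on $W_j$ is $(n_+-1,n_-)$. Orthogonality and (2) give the key identity

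$$
Q(M_{jk}x)=Q(x)+K_{jj}\left(\frac{x^k}{P_j^k}\right)^2\qquad(x\in W_j).
\tag{7}
$$

Let $\Lambda:W_1\to W_1$ be the product along the loop $1\to2\to\dots\to N\to1$. If $Q(\Lambda x)=Q(x)$, every added term in (7) vanishes. Then $x$ is unchanged along the loop and all its coordinates are zero. Hence $Q(\Lambda x)-Q(x)$ is positive definite, and for some $c>0$,

$$
Q(\Lambda x)-Q(x)\ge c\max\{|Q(x)|,|Q(\Lambda x)|\}.
\tag{8}
$$

Let $\nu_t$ count the traversals of this loop completed by time $t$. Almost surely, $\nu_t/t$ has a positive limit. For each $j$, fix subspaces $W_j^+$ and $W_j^-$ of $W_j$, of dimensions $n_+-1$ and $n_-$, on which $Q$ is positive and negative definite respectively. By (7) and (8),

$$Q(\Pi_tx)\ge(1+c)^{\nu_t}Q(x)\qquad(x\in W_{Y_0}^+),$$

$$-Q(\Pi_t^{-1}y)\ge(1+c)^{\nu_t}\,(-Q(y))\qquad(y\in W_{Y_t}^-).$$

Since $|Q(x)|\le C\|x\|^2$, the min–max principle for singular values gives at least $n_+-1$ positive exponents and at least $n_-$ negative exponents on $(W_j)$. These account for all $r-1$ of them. By (5), the remaining $N-r$ exponents are zero, and $N-r$ is also the multiplicity of the eigenvalue zero. This proves (b).

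**Part (c).** By symmetry, assume that $U$ follows $P$. Here $n_+=1$, so $-Q$ is positive definite on each $W_j$. By (7) it never increases. All products restricted to $(W_j)$ are therefore uniformly bounded.

In the block-triangular form used for (5), the off-diagonal block of an $n$-step product is a sum of $n$ bounded terms. So $\|b_{s,t}\|\le C\varepsilon(t-s+1)$ and $S_t\le C\varepsilon t^2$. Summing Theorem 4.1(a) proves (c). ∎

## D Proof for Theorem 4.4

It suffices to fix words $y$ and $v$ with the same last token, and to show that the following event has probability zero: $Y$ begins with $y$, $V$ begins with $v$, and their continuations are identical.

**Case 1: the token counts differ.** Suppose token $i$ occurs $m\ne0$ more times in $v$ than in $y$. Let $Z_n$ be the $n$th entry of row $i$ of the table.

For $n\ge2$, let $I_n$ be the set of steps after the $(n-1)$th occurrence of $i$ in $Y$, up to and including the $n$th. By (1),

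$$Z_n=\sum_{u\in I_n}\Delta_uP_{Y_{u-1}}^i.$$

Set $C_n=\mathbb E[Z_n\mid Y]=\sum_{u\in I_n}P_{Y_{u-1}}^i$. By the strong Markov property, the pairs $(Z_n,C_n)_{n\ge2}$ are i.i.d. We have $\mathbb EC_n=1$, and $C_n\ge p|I_n|$ is unbounded. Hence $1<\mathbb E[Z_nC_n]=\mathbb EC_n^2\le2$.

Define $C'_n$ from $V$ in the same way. Almost surely, the averages of $Z_{n+m}C'_{n+m}$ converge to a number greater than one. The averages of $Z_{n+m}C_n$ converge to one, because $m\ne0$. Identical continuations would force $C'_{n+m}=C_n$ for all large $n$, so they have probability zero.

**Case 2: the token counts agree.** The words have a common length $t$. When token $i$ is emitted for the $n$th time, coordinate $i$ of the running sum $\sum_u\Delta_uh_u$ equals the sum of the first $n$ entries of row $i$. These equations determine the $\Delta_u$ successively. Thus the running sum along $y$ is a linear function $\sigma_y$ of $t$ table entries.

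The running sum for $U$ along $v$ is a linear function $\sigma'_v$ of the same entries. Let $k$ be the common last token, and put $D_{y,v}=\sigma_y-\sigma'_v\in H_k$.

We claim that this linear function is nonzero, by induction on $t$. If the two words use different distributions $q$ and $q'$ at their last step, the coefficient of the last entry consumed is $q/q^k-q'/(q')^k\ne0$. This includes $t=1$. Otherwise, since the rows of $P$ are distinct, the words have the same penultimate token $j$. Then

$$D_{y,v}=M_{jk}D_{y_{1:t-1},\,v_{1:t-1}},$$

and the claim follows from invertibility.

The table entries have a joint density, so $D_{y,v}\ne0$ almost surely. On $\{Y_{1:t}=y\}$, this vector is $\mathcal F_t$-measurable. By Lemma B.2, its images along the continuation of $Y$ almost surely grow exponentially.

If $V$ begins with $v$ and has the same continuation, the image after $n$ steps is the difference of the two running sums. Its norm is then at most $\sum_{u\le t+n}(\Delta_u+\Delta'_u)$, which is almost surely $O(n)$. So this event also has probability zero. ∎

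## E Proof for Theorem 5.1

**Part (a).** Put $\rho=1+e^\varepsilon$. For any $x$ determined by $Y_{1:t-1}$,

$$\mathbb E\big[\|M_tx\|\mid Y_{1:t-1}\big]\le\|x\|+\sum_k\frac{h_t^k}{(h'_t)^k}|x^k|\le\rho\|x\|.$$

Also $\varepsilon_t\le e^\varepsilon-1$. Since $\rho\ge2$,

$$\mathbb E[S_{t-1}+\varepsilon_t]\le(e^\varepsilon-1)\sum_{n<t}\rho^n\le(e^\varepsilon-1)\rho^t.$$

Apply Theorem 4.1(a) and sum over $t\le T$.

**Part (b).** Let $x_t=\lim_{\varepsilon\to0}b_{1,t}/\varepsilon$. Then

$$x_0=w,\qquad x_t=x_{t-1}-\frac{x_{t-1}^{Y_t}}{h_t^{Y_t}}h_t.$$

Write $u_t=\sum_ix_t^i$ and $m_t=\langle h_t,\varphi\rangle$, and let $\mathbb E_{t-1}$ denote expectation given $Y_{1:t-1}$. Summing over $Y_t$ gives

$$
\begin{aligned}
\mathbb E_{t-1}u_t&=0,\\
\mathbb E_{t-1}\langle x_t,\varphi\rangle&=\langle x_{t-1},\varphi\rangle-m_tu_{t-1},\\
\mathbb E_{t-1}[\varphi(Y_t)u_t]&=m_tu_{t-1}-\langle x_{t-1},\varphi\rangle.
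\end{aligned}
$$

Put $z_t=\mathbb E\langle x_t,\varphi\rangle$. The last two identities give $\mathbb E[\varphi(Y_t)u_t]=-z_t$. The first gives $\mathbb E[f_t(Y_{1:t-1})u_t]=0$. Hence, for $t\ge1$,

$$z_{t+1}=z_t-\mathbb E[m_{t+1}u_t]=(1+\mu)z_t.$$

Since $u_0=0$, we have $z_1=\langle w,\varphi\rangle$, and so $z_T=\langle w,\varphi\rangle(1+\mu)^{T-1}$.

If adding $D_{T-1}=\Delta_1b_{1,T-1}$ to $R_{T-1}$ changes the winner for $h_T$, then the responses disagree at time $T$ or earlier. By (3), the conditional probability of this event given $\mathcal F_{T-1}$, divided by $\varepsilon$, tends to $\Delta_1G(h_T,x_{T-1})$. Fatou's lemma gives

$$\liminf_{\varepsilon\downarrow0}\frac{\Pr(\tau\le T)}\varepsilon\ge\mathbb E\,G(h_T,x_{T-1}).$$

Finally, since $|\varphi|\le1$,

$$
2G(h_T,x_{T-1})\ge\Big|\sum_{i,k}\varphi(i)\big(h_T^kx_{T-1}^i-h_T^ix_{T-1}^k\big)\Big|
=\big|\mathbb E_{T-1}\langle x_T,\varphi\rangle\big|.
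$$

The expectation of the right side is at least $|z_T|$. ∎

## F Proof for Theorem 5.2

Scale $\xi$ to have mean one. Constants below depend only on its law. We may assume $T\le\sqrt N$, since otherwise the claim is trivial.

**A scalar recursion.** Let $\xi_1$ be the indicator vector of the half of the vocabulary that does not contain $Y_1$. Direct calculation gives $Nb_{1,1}=a_1\xi_1$, where $|a_1|=2\varepsilon/(1\pm\varepsilon)\ge\varepsilon$. For $t\ge2$, let $\xi_t$ be the weight vector after the prefix $Y_{1:t-1}$. Then

$$
Nb_{1,t}=\sum_{s\le t}a_s\xi_s,\qquad
a_t=-\frac{\sum_{s<t}a_s\xi_s^{Y_t}}{\xi_t^{Y_t}}.
\tag{9}
$$

**Reduction to independent columns.** Given the past, the pair $(\xi_t,Y_t)$ has density $\xi_t^k/\sum_i\xi_t^i$ with respect to the product law of the weights and counting measure in $k$. Replace this density by $\xi_t^k/N$. The total variation error per step is

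$$\tfrac12\,\mathbb E\Big|\tfrac1N\sum_i\xi_t^i-1\Big|=O(N^{-1/2}).$$

Under the new law, the tokens are independent and uniform. Given the tokens, the weights are independent, the selected weight at each step is size-biased, and all others have the law of $\xi$. The first $T$ tokens are distinct except with probability at most $T^2/N$.

Up to a total error of $O(T/\sqrt N)$, we may therefore run the recursion for $a_t$ with independent columns $(\xi_1^{Y_t},\dots,\xi_t^{Y_t})$, $2\le t\le T$, independent of $a_1$. Each column has independent entries. The first is a fair bit, the last is size-biased, and the others are copies of $\xi$.

**Growth.** Put $A_t=\sum_{s\le t}a_s^2$. Given $a_1$ and the earlier columns, the numerator $Z$ in (9) has variance at least $cA_{t-1}$ and fourth central moment $O(A_{t-1}^2)$. Apply the Paley–Zygmund inequality to $(Z-Z')^2$, where $Z'$ is a conditionally independent copy. It follows that $|Z|\ge c'\sqrt{A_{t-1}}$ with probability bounded below by a positive constant.

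The denominator in (9) is independent of $Z$, and is at most its median with probability at least $1/2$. So $A_t\ge(1+c'')A_{t-1}$ with conditional probability bounded below, while $A_t\ge A_{t-1}$ always. A Chernoff bound gives a $\kappa>0$ such that

$$A_T\ge\varepsilon^2e^{2\kappa T}$$

except with probability $O(e^{-\kappa T})$. In the original process, the exceptional probability is $O(e^{-\kappa T}+T/\sqrt N)$.

**Disagreement.** By Chebyshev's inequality, $\|\xi_s\|\ge N/2$ for all $s\le T$, except with probability $O(T/N)$. When both events hold, some $s\le T$ has $|a_s|\ge\varepsilon e^{\kappa T}/\sqrt T$. Since $a_s\xi_s/N=b_{1,s}-b_{1,s-1}$, with $b_{1,0}=0$, we obtain

$$\max_{t\le T}S_t\ge a:=\frac{\varepsilon e^{\kappa T}}{4\sqrt T}.$$

Apply Theorem 4.1(b) to each fixed model and each $t\le T$, and average over models. This gives

$$\Pr(\tau>T)\le\frac{4T^2}{\sqrt a}+O(e^{-\kappa T})+O\Big(\frac T{\sqrt N}\Big).$$

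For $T=\lceil C\log(1/\varepsilon)\rceil$ with $C$ large enough, the first two terms sum to at most $\varepsilon$. ∎
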